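\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bP}{\mathbf P}
\newcommand{\bU}{\mathbf U}
\newcommand{\bX}{\mathbf X}
\newcommand{\calA}{\mathcal A}
\newcommand{\calE}{\mathcal E}
\newcommand{\calT}{\mathcal T}
\newcommand{\upl}{^{(l)}}
\newcommand{\upm}{^{(m)}}
\newcommand{\om}{\omega}
\newcommand{\ph}{\varphi}
\newcommand{\hph}{\widehat\varphi}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Var}{Var}
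\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\KL}{KL}

\title{Clustering of Diverse Multiplex Networks without Node Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper asks whether the layers of a DIverse MultiPLEx (DIMPLE) network can be clustered after
the nodes of every layer have been shuffled independently. The latent positions of all groups of
layers are sampled from one unknown distribution, and each layer has its own unknown connectivity
matrix. Hence, the marginal distribution of a shuffled layer does not depend on its group.
Nevertheless, the groups can be recovered exactly. For dot product layers of rank $K$ with
continuously distributed latent positions, we prove that the average degree which is necessary
and sufficient for perfect clustering of $L$ layers is of the order $\log L$ if $K=2$,
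$\log L/\log\log L$ if $K=3$, and $(\log L)^{2/(K-1)}$ if $K\ge4$. For block model layers it is of
the order $\log\log L$. Here, $L$ may grow as any power of the number of nodes. In all cases but
the first, only a vanishing fraction of the nodes can be re-identified at the threshold.
The algorithms compare the sampling fluctuations of the latent positions. The matching lower
bounds rest on the van der Waerden inequality for permanents.
\end{abstract}

\noindent{\bf Keywords:} Multiplex Network, Unlabeled Graphs, Perfect Clustering, Broken Sample

\section{Introduction}

\subsection{Multiplex networks with unlabeled nodes}

A multiplex network is a collection of graphs, called layers, on one population of $n$ nodes.
Pensky and Wang \cite{PW} proposed to group the layers by their latent structure alone.
In their DIMPLE-GDPG model, the layers are generalized dot product graphs, and two layers belong
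together when their probability matrices have the same column space. In the block model version,
DIMPLE, they belong together when they have the same communities.

A column space is a subspace of $\RR^n$, so this definition refers to the node labels, and so do
the existing algorithms. Labels, however, are routinely removed before network data are released.
It is therefore natural to ask whether one needs them in order to find the groups of layers.

At first sight, one does. In the simulations of \cite{PW}, the latent positions of all groups are
drawn from the same distribution. Once the labels are gone, two layers of one group share only an
unordered latent sample, and each of them shows it through a different connectivity matrix.
We prove that this is enough, and we find how sparse the layers may be.

\subsection{The shuffled DIMPLE and DIMPLE-GDPG models}

Let $F$ be a distribution on the simplex $\{x\in[0,1]^K:\sum_a x_a=1\}$. Let
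$\bX^{(1)},\dots,\bX^{(M)}$ be independent $n\times K$ matrices whose rows are i.i.d.\ with
distribution $F$. Layer $l\in[L]$ has a group label $m_l\in[M]$ and the probability matrix
\begin{equation}\label{eq:model}
\bP\upl=\rho_n\,\bX\upm\bB\upl(\bX\upm)^T,\qquad m=m_l,
\end{equation}
where $\rho_n\in(0,1]$ and $\bB\upl\in[0,1]^{K\times K}$ is symmetric. This is the DIMPLE-GDPG
model in which group $m$ has the subspace spanned by $\bX\upm$. If $F$ is concentrated on the
vertices of the simplex, it is the DIMPLE model. The adjacency matrices $\bA\upl$ are symmetric
with zero diagonals. Their entries with $i<j$ are conditionally independent Bernoulli variables
with means $\bP\upl(i,j)$. One observes only
\[
\boldsymbol\Pi_l\,\bA\upl\,\boldsymbol\Pi_l^T,\qquad l\in[L],
\]
where $\boldsymbol\Pi_l$ are independent uniformly random permutation matrices.
The goal is to recover the partition of the layers. Denote the scale of the average degree by
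$d=n\rho_n$, and set
\begin{equation}\label{eq:E}
\calE_K(d)=\begin{cases} d,&K=2,\\ d\log d,&K=3,\\ d^{(K-1)/2},&K\ge4.\end{cases}
\end{equation}

\noindent Our contributions are the following.
\begin{enumerate}
\item We construct between-layer clustering algorithms that use no node correspondence and do not
require $F$, $M$ or $\bB\upl$ as an input. Apart from a term $n^{-\tau}$ with arbitrary $\tau$,
their expected error is at most $\exp\{-c\,\calE_K(d)\}$ when $F$ has a density bounded above and
below, and at most $\exp(-e^{cd})$ for block models.
\item We prove lower bounds of the same form for $2\le d\le c_0\log n$. They hold for every
connectivity matrix with positive entries, even if this matrix and all latent positions are known.
\item As a result, we obtain the order of the sparsity threshold for perfect clustering for
every $K$. It is $o(\log n)$, unless $K=2$ and $F$ is continuous. In such sparse layers almost no
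node can be re-identified. Thus, one can tell with near certainty which anonymized networks were
generated by the same latent sample while being unable to match their nodes.
\end{enumerate}

Sections~\ref{sec:related} and \ref{sec:not} discuss earlier work and fix notations.
Section~\ref{sec:fit} presents the algorithms, and Section~\ref{sec:theory} states the results.
Section~\ref{sec:disc} discusses their limitations. All proofs are in Section~\ref{sec:app}.

\subsection{Justification of the problem and related work}\label{sec:related}

With known node labels, \cite{PW} bounds the between-layer clustering error by $CK^2/d$ when
$d\ge C\log n$. Perfect clustering was obtained in \cite{NP} and, under $d/\log n\to\infty$, in
\cite{P24}. Pooling of the layers allows much sparser networks: see \cite{P25} and, for identical
connectivity matrices within groups, \cite{LLX}. All these methods compare layers node by node.
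In our setting with $K\ge3$, perfect clustering without labels needs a smaller degree than
\cite{PW} and \cite{P24} assume with labels. On the other hand, our lower bounds show that the
gain from pooling is lost together with the labels.

Clustering and testing of graphs without node correspondence are studied in, e.g.,
\cite{Dan,MSL,Reb,Tang}. There, every graph has its own latent sample, and the classes differ in
their population parameters. In model \eqref{eq:model} no such difference needs to exist.

The closest line of work concerns the broken sample problem, where one tests whether two unordered
samples were generated in pairs. Bai and Hsing \cite{BH} and Jiao, Wu and Xu \cite{JWX} determine
when the errors of this test can vanish, for i.i.d.\ pairs with a known joint law. We borrow two
ideas from them: the information is carried by the $n^{-1/2}$ fluctuations of the empirical
measures, and it is measured by the singular values of a likelihood ratio operator. In our problem,
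the points are seen only through a sparse graph with an unknown kernel, and one needs the rate at
which the error decays. Han and Niles-Weed \cite{HN} and Liang and Han \cite{LH} bound the
$\chi^2$-divergence of a randomly permuted sample from an i.i.d.\ one. This controls a likelihood
ratio from above, whereas we need to control it from below.

The three cases in \eqref{eq:E} mirror the dependence of optimal matching on the dimension, here
$K-1$, with the logarithm of Ajtai, Koml\'os and Tusn\'ady \cite{AKT} in dimension two.
Our Fourier norm is modeled on the one in \cite{BL}, and our linearized coupling is in the spirit
of \cite{AST}. We also use the usual edge splitting (see, e.g., \cite{ABH}), random pivoting
\cite{ACN}, the latent edge types of \cite{ABFX}, and the scaling bound for permanents \cite{LSW}.

\subsection{Notations}\label{sec:not}

Let $k=K-1$ and $[n]=\{1,\dots,n\}$. We identify a point $x$ of the simplex with the vector
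$\theta\in\RR^k$ of its first $k$ coordinates. The Euclidean norm of a vector is $|\cdot|$,
the operator norm of a matrix is $\|\cdot\|$, and $\sigma_j(\cdot)$ is the $j$-th largest singular
value. We write $\mu(f)=\int f\,d\mu$ and $\bJ=\bI-n^{-1}\mathbf 1\mathbf 1^T$.
For a complex function $u$ on $\RR^k$, set
\[
\|u\|_R^2=\int_{|\om|\le R}\frac{|u(\om)|^2}{1+|\om|^2}\,d\om,\qquad
S(R)=\int_{|\om|\le R}\frac{d\om}{1+|\om|^2}.
\]
For $R\ge2$, $S(R)$ is of the order $1$, $\log R$ and $R^{k-2}$ when, respectively, $k=1$, $k=2$
and $k\ge3$.

For $b\ge1$, let $\calT(b)$ be the set of affine maps $T\theta=\bG\theta+t$ such that $\|\bG\|$,
$\|\bG^{-1}\|$ and $|t|$ are at most $b$. Affine maps act on functions by
$(Tu)(\om)=e^{\ii\om^Tt}u(\bG^T\om)$. If $u$ is the characteristic function of $\theta$, then $Tu$
is that of $T\theta$. By a change of variables,
\begin{equation}\label{eq:dist}
\|Tu\|_R\le b^{1+k/2}\,\|u\|_{bR}\qquad\text{if $T\in\calT(b)$ or $T^{-1}\in\calT(b)$.}
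\end{equation}
Finally, $c$ and $C$ are positive constants that may change from line to line and never depend on
$n$, $d$ or $L$.

\section{Fitting the shuffled DIMPLE and DIMPLE-GDPG models}\label{sec:fit}

\subsection{The signature of a layer}

The part of $\bX\upm$ that survives shuffling is its empirical characteristic function
\[
\ph_m(\om)=\frac1n\sum_{i=1}^n\exp(\ii\om^T\theta_i\upm).
\]
These functions differ between the groups only by $O(n^{-1/2})$. For this reason, one cannot plug
in estimated latent positions: their errors, of the order $d^{-1/2}$, cause a much larger bias
which depends on $\bB\upl$.

Instead, attach a bounded vector $v_j\in\RR^k$ to each node. Whatever these vectors are,
$y_i=d^{-1}\sum_j\bP(i,j)v_j$ is \emph{exactly} an affine function of $\theta_i$. Moreover, by the
classical formula for the Poisson generating function, the product of $1+\ii\om^Tv_j/d$ over the
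neighbors $j$ of node $i$ is an almost unbiased estimator of $\exp(\ii\om^Ty_i)$.
A crude spectral embedding is needed only to make the affine function invertible.
This leads to Algorithm~\ref{alg:sig}.

\begin{algorithm}[ht]
\caption{The signature of a layer}\label{alg:sig}
{\bf Input:} One shuffled layer; $K$; $d$; constant $C_0$\\
{\bf Output:} Function $\hph$ on $\RR^k$\\
{\bf Steps:}\\
{\bf 1:} Independently for each edge $\{i,j\}$, with probability $1/3$ each, put it into a graph
$\bA'$, turn it into an arc $i\to j$, or turn it into an arc $j\to i$\\
{\bf 2:} Obtain $\bA''$ from $\bA'$ by deleting all edges at the nodes of degree above $8d$\\
{\bf 3:} Find the matrix $\widehat\bU$ of $k$ leading right singular vectors of $\bJ\bA''$.
Let $v_j$ be the projection of $\sqrt n\,\widehat\bU(j,:)$ onto the ball $\{|v|\le C_0\}$\\
{\bf 4:} Set $\displaystyle\hph(\om)=\frac1n\sum_{i=1}^n\ \prod_{j:\,i\to j}
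\Big(1+\frac{3\ii\,\om^Tv_j}{d}\Big)$
\end{algorithm}

\subsection{Between-layer clustering in the DIMPLE-GDPG model}

At frequencies $|\om|\le\sqrt d$, the noise in $\hph$ is at most of the order $|\om|/\sqrt{nd}$.
Hence, frequencies up to a small multiple of $\sqrt d$ are informative, and they should be weighted
as in $\|\cdot\|_R$. Algorithm~\ref{alg:gdpg} compares the signatures in this norm, up to an affine map.

\begin{algorithm}[ht]
\caption{The between-layer clustering, continuous latent positions}\label{alg:gdpg}
{\bf Input:} Shuffled layers; $K$; $d$; constants $C_0$, $C_1$, $\eta$\\
{\bf Output:} Partition of $[L]$\\
{\bf Steps:}\\
{\bf 1:} If $d>d_{\max}=\log^2n$, keep each edge with probability $d_{\max}/d$ and reset
$d=d_{\max}$. Find the signatures $\hph_l$ by Algorithm~\ref{alg:sig}\\
{\bf 2:} Set $R=\eta^2\sqrt d$, $\gamma=\eta\sqrt{S(R)/n}$ and
$D(l,l')=\min_{T\in\calT(C_1)}\|\hph_l-T\hph_{l'}\|_R$\\
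{\bf 3:} Scan the layers in a uniformly random order. Whenever an unassigned layer $l$ is met,
form a new cluster of $l$ and all unassigned $l'$ with $D(l,l')\le\gamma$
\end{algorithm}

\subsection{Between-layer clustering in the DIMPLE model}

In a block model, only the community sizes survive shuffling. We estimate them using test functions
that are almost constant near each of the $K$ values of $y_i$. Let $\sigma^2=3C_0^2/d$ and
$r=1/(2C_1)$, and let $Z$ be standard normal in $\RR^k$. For $z\in\RR^k$, define $\bar h_z$, $g_z$
and $h_z$ by
\[
\bar h_z(y)=\PP\big(|y+\sqrt2\,\sigma Z-z|\le r\big)=\int_{\RR^k}g_z(\om)e^{\ii\om^Ty}d\om,
\qquad h_z(y)=\int_{|\om|\le d}g_z(\om)e^{\ii\om^Ty}d\om .
\]

\begin{algorithm}[ht]
\caption{The between-layer clustering, block models}\label{alg:sbm}
{\bf Input and output:} As in Algorithm~\ref{alg:gdpg}\\
{\bf Steps:}\\
{\bf 1:} Carry out Step 1 of Algorithm~\ref{alg:gdpg} with $d_{\max}=\sqrt{\log n}$\\
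{\bf 2:} For each layer, minimize $\|\hph_l-\sum_{a=1}^K\pi_ae^{\ii\om^Tw_a}\|_R$, $R=1$, over
probability vectors $\pi$ with $\pi_a\ge1/C_1$ and points $|w_a|\le C_1$ that are at least $1/C_1$
apart. Round the fitted points $\widehat w_a$ to the nearest points $z_a$ of the lattice
$r(4\sqrt k)^{-1}\mathbb Z^k$\\
{\bf 3:} Find $\widehat\pi\upl$ from the equations
$\sum_{a'}\widehat\pi\upl_{a'}h_{z_a}(\widehat w_{a'})=\int_{|\om|\le d}g_{z_a}\hph_l\,d\om$,
$a\in[K]$ (set $\widehat\pi\upl=0$ if the system is singular)\\
{\bf 4:} Let $D(l,l')$ be the sup-norm distance between $\widehat\pi\upl$ and
$\widehat\pi^{(l')}$, minimized over permutations of coordinates. Carry out Step 3 of
Algorithm~\ref{alg:gdpg} with $\gamma=\eta/\sqrt n$
\end{algorithm}

\begin{rem}{\bf No search over matchings.}
The minimizations in both algorithms are over sets whose dimension depends only on $K$.
Neither algorithm attempts to match nodes.
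\end{rem}

\section{Theoretical analysis}\label{sec:theory}

Let $R_{BL}$ be the smallest fraction of layers whose removal makes the estimated and the true
partitions coincide. If both partitions have $M$ classes, this is the between-layer clustering
error of \cite{PW}. We write $\mathcal X=(\bX^{(1)},\dots,\bX^{(M)})$.

\subsection{Assumptions}

{\bf A1.} The numbers $K\ge2$, $M\ge2$ and the distribution $F$ are fixed, and either
\begin{itemize}
\item[(a)] $\theta$ has a density which is bounded above and below by positive constants on the
simplex, or
\item[(b)] $F$ is concentrated on the $K$ vertices of the simplex and gives each of them a positive mass.
\end{itemize}
{\bf A2.} For a constant $\kappa>0$, one has $\sigma_K(\bB\upl)\ge\kappa$, $l\in[L]$.

\medskip
Assumption {\bf A2} plays the role of the conditioning and the equal sparsity assumptions in
\cite{PW}. The groups of layers need not be balanced. Below, the phrase \emph{suitable constants}
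means that $C_0$ and then $C_1$ are large enough in terms of $F$ and $\kappa$, and that $\eta$ is
small enough in terms of $F$, $\kappa$, $C_0$, $C_1$, $M$ and the confidence parameter $\delta$.

\subsection{The between-layer clustering errors}

\begin{thm}\label{th:gdpg}
Let {\bf A1}(a) hold and $\delta,\tau>0$. Run Algorithm~\ref{alg:gdpg} with suitable constants.
There exist $c$ and $C$ such that, for $n\ge C$ and $d\ge C$, with probability at least $1-\delta$
over $\mathcal X$, for all group labels and all matrices $\bB\upl$ satisfying {\bf A2},
\begin{equation}\label{eq:upper}
\EE(R_{BL}\mid\mathcal X)\le(M+1)\,q,\qquad \PP(R_{BL}>0\mid\mathcal X)\le Lq,
\end{equation}
where $q=\exp\{-c\,\calE_K(d)\}+n^{-\tau}$.
\end{thm}

\begin{thm}\label{th:sbm}
Under {\bf A1}(b), the statement of Theorem~\ref{th:gdpg} holds for Algorithm~\ref{alg:sbm} with
$q=\exp(-e^{cd})+n^{-\tau}$.
\end{thm}

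\subsection{The lower bounds and the thresholds for perfect clustering}

\begin{thm}\label{th:lower}
Let {\bf A1} hold and $\delta>0$. Let the labels $m_l$ be i.i.d.\ uniform on $[M]$, independent of
$\mathcal X$, and let $\bB\upl=\bB$ be a fixed matrix with positive entries. There exist $c_0$ and
$C$ such that, for $n\ge C$, $L\ge2$ and $2\le d\le c_0\log n$, with probability at least
$1-\delta$ over $\mathcal X$, every clustering procedure, even one that knows $\mathcal X$ and
$\bB$, satisfies
\begin{equation}\label{eq:lower}
\EE(R_{BL}\mid\mathcal X)\ge\frac{q}{2M^2},\qquad
\PP(R_{BL}=0\mid\mathcal X)\le2\exp(-Lq/M).
\end{equation}
Here, $q=\exp\{-C\calE_K(d)\}$ under {\bf A1}(a), and $q=\exp(-e^{Cd})$ under {\bf A1}(b).
\end{thm}

\begin{cor}\label{cor:thr}
Let {\bf A1} and {\bf A2} hold, $L\to\infty$, and $L\le n^{\tau_0}$ for a constant $\tau_0$.
Define $d_*$ by
\begin{center}
\begin{tabular}{c|c|c|c}
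{\bf A1}(a), $K=2$ & {\bf A1}(a), $K=3$ & {\bf A1}(a), $K\ge4$ & {\bf A1}(b)\\ \hline
$\log L$ & $\log L/\log\log L$ & $(\log L)^{2/(K-1)}$ & $\log\log L$
\end{tabular}
\end{center}
For every $\delta>0$ there exist $c$ and $C$ with the following properties. If $d\ge Cd_*$, then
the respective algorithm satisfies $\limsup\PP(R_{BL}>0)\le\delta$. If $d\le c\,d_*$, then, in the
setting of Theorem~\ref{th:lower}, every procedure satisfies $\limsup\PP(R_{BL}=0)\le\delta$.
\end{cor}

In the last three columns, $d_*=o(\log n)$. The following standard information bound shows that
the node labels are irretrievably lost at such degrees.

\begin{prop}\label{prop:match}
Let $\rho_n\le1/2$. Consider any estimator of $\boldsymbol\Pi_l$ that uses the data, $\mathcal X$,
the group labels, the connectivity matrices and all other permutations. The expected fraction of
nodes that it places correctly is at most $(d+1)/\log n$.
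\end{prop}

\section{Discussion}\label{sec:disc}

The groups of layers in \cite{PW} are defined through node labels, yet they can be found without
them. A latent sample leaves about $d^{(K-1)/2}$ measurable fluctuations in each layer, and the
connectivity matrix distorts them only by an affine map. This is why a larger rank makes the
problem easier. It also means that removing identifiers does not prevent networks from being
linked to one latent sample, even when it does protect the individual nodes.

Our results determine the thresholds up to constant factors only. We keep $K$ and $M$ fixed, and
the dependence of the constants on $F$ is not explicit. Assumption {\bf A1}(a) covers the uniform
Dirichlet distribution, but not densities that vanish or blow up at the boundary, such as the
Dirichlet density with parameter $0.1$ simulated in \cite{PW}. It is also essential for our proofs
that every layer contains all $n$ nodes. We report no simulations and make no claims about the
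accuracy of the algorithms for moderate $n$.

\section{Appendix: proofs}\label{sec:app}

The lemmas stated in Sections~\ref{sec:p1} and \ref{sec:p3} are proved in Section~\ref{sec:lem}.

\subsection{Proof of Theorem~\ref{th:gdpg}}\label{sec:p1}

We start with facts that hold in both cases of {\bf A1}. Let $\ph$ be the characteristic function
of $\theta$ under $F$, and let $\epsilon_m=\ph_m-\ph$. Let $\Omega_0$ be the event on which, for
every $m$, the eigenvalues of $n^{-1}(\bX\upm)^T\bX\upm$ and of the sample covariance matrix of
$\theta_i\upm$ are at least $c_F$, and
\begin{equation}\label{eq:Om0}
\sup_{|\om|\le\log^2n}\big(|\epsilon_m(\om)|+|\nabla\epsilon_m(\om)|\big)\le n^{-2/5}.
\end{equation}
For a small $c_F>0$, the law of large numbers and Hoeffding's inequality on a $1/n$-net give
$\PP(\Omega_0)\to1$. Fix $\mathcal X\in\Omega_0$ and condition on the permutations. They only
reorder the rows of $\bX\upm$, which changes neither $\Omega_0$ nor $\ph_m$.

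Since $\tau$ is arbitrary, we ignore constant multiples of $n^{-\tau}$. Thinning only changes
$\rho_n$, and at $d=d_{\max}$ the first term of $q$ is $o(n^{-\tau})$. Hence, we assume that
$d\le d_{\max}$. Consider one layer of group $m$ and drop the superscripts. Define
\begin{equation}\label{eq:T}
T\theta=\frac1n\sum_{j}(x^T\bB x_j)\,v_j,\qquad y_i=T\theta_i=\frac1d\sum_j\bP(i,j)\,v_j .
\end{equation}

\begin{lem}\label{lem:T}
Let $C_0\ge c_F^{-1/2}$. There is a constant $b_0$, depending only on $F$, $\kappa$ and $C_0$, such
that, for $n,d\ge C$, one has $T\in\calT(b_0)$ with probability at least $1-n^{-\tau}$.
\end{lem}

\begin{lem}\label{lem:psi}
Let $1\le\bar R\le d\le\log^2n$ and $\bar R^2/d\le\sqrt{\log n}$. On an extended probability space,
there are random functions $\psi_1,\dots,\psi_n$, independent given $\bA'$, such that, for large
$n$, with probability at least $1-n^{-\tau}$,
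\[
\sup_{|\om|\le\bar R}\Big|\hph(\om)-\frac1n\sum_i\psi_i(\om)\Big|\le n^{-3/4}.
\]
Given $\bA'$, uniformly in $|\om|\le\bar R$, and for every $p\ge2$,
\begin{equation}\label{eq:mom}
|\EE\psi_i(\om)-e^{\ii\om^Ty_i}|\le n^{-1+o(1)},\quad
\Var\psi_i(\om)\le e^{\sigma^2|\om|^2}-1+n^{-1+o(1)},\quad
\EE\sup_{|\om|\le\bar R}|\psi_i|^p\le e^{C_p\bar R^2/d},
\end{equation}
where $\sigma^2=3C_0^2/d$. If $g$ is supported on $|\om|\le\bar R$ and
$h(y)=\int g(\om)e^{\ii\om^Ty}d\om$, then, with the sum over multi-indices,
\begin{equation}\label{eq:var}
\Var\Big(\int g\psi_i\Big)\le\sum_{\alpha\ne0}\frac{\sigma^{2|\alpha|}}{\alpha!}\,
|\partial^\alpha h(y_i)|^2+n^{-1+o(1)}\|g\|_{L^1}^2 .
\end{equation}
\end{lem}

\begin{lem}\label{lem:sep}
Let {\bf A1}(a) hold. For any $b\ge1$ and $\delta>0$, there exist $c$ and $R_0$ such that, for
large $n$ and any $R\in[R_0,\log n]$,
\[
\PP\Big\{\inf_{T\in\calT(b)}n\,\|\ph_1-T\ph_2\|_R^2\ge c\,S(R)\Big\}\ge1-\delta .
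\]
\end{lem}

\begin{lem}\label{lem:piv}
Suppose that each layer is either good or bad, and is bad with probability at most $q$. Suppose
that two good layers satisfy $D(l,l')\le\gamma$ if and only if $m_l=m_{l'}$. Then, Step 3 of
Algorithm~\ref{alg:gdpg} yields \eqref{eq:upper}.
\end{lem}

We also need the Fuk--Nagaev inequality of Einmahl and Li \cite{EL} (Theorem 4 of the arXiv
version). If $Z_i$ are independent centered elements of a real separable Hilbert space, $p>2$, and
$V=\sup_{\|u\|=1}\sum_i\EE\langle u,Z_i\rangle^2$, then, for $t>0$,
\begin{equation}\label{eq:FN}
\PP\Big\{\Big\|\sum_iZ_i\Big\|\ge2\,\EE\Big\|\sum_iZ_i\Big\|+t\Big\}\le
\exp\Big(-\frac{t^2}{3V}\Big)+\frac{C_p}{t^p}\sum_i\EE\|Z_i\|^p .
\end{equation}

{\it The noise.} Take $C_1\ge2b_0^3$ and $\bar R=C_1R$. For small $\eta$ and large $d$, one has
$2\le R\le\bar R\le\sqrt d$. Condition on $\bA'$ such that $T\in\calT(b_0)$, and apply
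\eqref{eq:FN} to $Z_i=\psi_i-\EE\psi_i$ with the norm $\|\cdot\|_{\bar R}$. By \eqref{eq:mom},
\[
\EE\Big\|\sum_iZ_i\Big\|_{\bar R}^2\le Cn\bar R^k/d\le Cn\,\eta^4S(R),\qquad
\EE\|Z_i\|_{\bar R}^p\le C_p\,S(R)^{p/2},
\]
with constants that do not depend on $\eta$. In order to bound $V$, observe that, for $u$ supported
on $|\om|\le\bar R$,
\begin{equation}\label{eq:sieve}
\frac1n\sum_i\Big|\int u(\om)e^{\ii\om^Ty_i}d\om\Big|^2
=\iint u(\om)\overline{u(\om')}\,(T\ph+T\epsilon_m)(\om-\om')\,d\om\,d\om'\le C\|u\|_{L^2}^2 .
\end{equation}
Indeed, the term with $T\ph$ is bounded by Plancherel's identity, because $T\theta$ has a bounded
density. By \eqref{eq:Om0}, the other term is at most $n^{-2/5}\|u\|_{L^1}^2\le\|u\|_{L^2}^2$.
A linear functional of norm one has the form $Z\mapsto\operatorname{Re}\int gZ$ with
$\int|g|^2(1+|\om|^2)=1$. Using \eqref{eq:var}, and \eqref{eq:sieve} with $u=\om^\alpha g$, obtain
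\[
V/n\le C\int|g(\om)|^2\big(e^{\sigma^2|\om|^2}-1\big)\,d\om+n^{-1+o(1)}\le C/d .
\]
Let $T_l$ be the map \eqref{eq:T} for layer $l$. Call this layer good if
\[
T_l\in\calT(b_0)\quad\text{and}\quad\|\hph_l-T_l\ph_{m_l}\|_{\bar R}\le\gamma':=\gamma/(4C_1^{1+k/2}).
\]
For small $\eta$, one has $2\,\EE\|\sum_iZ_i\|_{\bar R}\le n\gamma'/4$. The bias and the coupling
error in Lemma~\ref{lem:psi} are $o(\gamma')$. Therefore, Lemma~\ref{lem:T} and \eqref{eq:FN} with
$t=n\gamma'/2$ and large $p$ show that a layer is bad with probability at most
$\exp\{-c\,\eta^2d\,S(R)\}+Cn^{-\tau}$. For fixed $\eta$ and large $d$, one has
$d\,S(R)\ge c\,\calE_K(d)$.

{\it The signal.} Let $l$ and $l'$ be good layers of groups $m$ and $m'$. By \eqref{eq:dist},
$D(l,l')$ differs by at most $\gamma/2$ from
\[
D_0=\min_{T\in\calT(C_1)}\|T_l\ph_m-TT_{l'}\ph_{m'}\|_R .
\]
If $m=m'$, then $D_0=0$, since $T_lT_{l'}^{-1}\in\calT(2b_0^3)$. Let $m\ne m'$. The maps
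$T_l^{-1}TT_{l'}$ lie in $\calT(b)$ for a constant $b$. Intersect $\Omega_0$ with the events of
Lemma~\ref{lem:sep} for all pairs of groups, at radius $R/b_0$ and level $\delta/(2M^2)$.
By \eqref{eq:dist} and $S(R/b_0)\ge b_0^{-k}S(R)$, obtain $D_0\ge c\sqrt{S(R)/n}$, where $c$ does
not depend on $\eta$. For small $\eta$, this exceeds $2\gamma$. Lemma~\ref{lem:piv} completes the
proof. \qed

\subsection{Proof of Theorem~\ref{th:sbm}}

Fix $\mathcal X\in\Omega_0$ and $\bA'$ such that $T\in\calT(b_0)$. The points $y_i$ take $K$ values
$w_a$ with frequencies $\pi_a\upm\ge c_F$. These values have norms at most $C_0$ and are at least
$1/b_0$ apart. Thus, for large $C_1$, the true parameters are feasible in Step 2, and the points
$w_a$ are at least $2r$ apart.

Let $|z-w_a|\le r/4$ and $|y-w_{a'}|\le r/8$. Then, $y$ is at least $r/2$ away from the sphere of
radius $r$ around $z$. Hence, for large $d$, the indicator of $|y+\sqrt2\sigma Z-z|\le r$ differs
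from $\delta_{aa'}=\mathbf 1\{a=a'\}$ with probability at most $e^{-cd}$. Parseval's identity for
its Hermite expansion gives
\[
\sum_{\alpha}\frac{(2\sigma^2)^{|\alpha|}}{\alpha!}\,
|\partial^\alpha(\bar h_z-\delta_{aa'})(y)|^2\le e^{-cd}.
\]
In the seminorm $(\sum_\alpha\sigma^{2|\alpha|}|\partial^\alpha h(y)|^2/\alpha!)^{1/2}$, the
function $e^{\ii\om^Ty}$ has size $e^{\sigma^2|\om|^2/2}$. Since
$|g_z(\om)|\le Ce^{-\sigma^2|\om|^2}$, the size of $\bar h_z-h_z$ is at most
$C\int_{|\om|>d}e^{-\sigma^2|\om|^2/2}d\om\le e^{-cd}$. Consequently, for some $c_1>0$ and large $d$,
\begin{equation}\label{eq:flat}
|h_z(y)-\delta_{aa'}|+|\nabla h_z(y)|+
\sum_{\alpha\ne0}\frac{\sigma^{2|\alpha|}}{\alpha!}|\partial^\alpha h_z(y)|^2\le e^{-4c_1d}.
\end{equation}

Note that $e^{Cd}=n^{o(1)}$. Apply Lemma~\ref{lem:psi} with $\bar R=d$, and use \eqref{eq:FN}
twice. First, apply it to $\psi_i$ restricted to $|\om|\le1$, where the variances are bounded by $C$.
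Second, apply it to $\int_{|\om|\le d}g_z\psi_i$, whose variances are at most $2e^{-4c_1d}$ by
\eqref{eq:var} and \eqref{eq:flat}. With probability at least $1-C\exp(-ce^{2c_1d})-Cn^{-\tau}$,
obtain
\begin{equation}\label{eq:two}
\|\hph-T\ph_m\|_{R=1}\le\frac{e^{c_1d}}{\sqrt n},\qquad
\Big|\int_{|\om|\le d}g_z\hph-\sum_{a'}\pi_{a'}\upm h_z(w_{a'})\Big|\le\frac{e^{-c_1d}}{\sqrt n}
\end{equation}
for each of the boundedly many lattice points $z$ within $r/4$ of some $w_a$.

For distinct $w_a$, the functions $e^{\ii\om^Tw_a}$ and $\om_je^{\ii\om^Tw_a}$ are linearly
independent on the unit ball. Thus, the parametrization in Step 2 is injective up to relabeling and
has an injective derivative. By compactness, its inverse is Lipschitz up to relabeling.
The first bound in \eqref{eq:two} then gives $|\widehat w_a-w_a|\le Ce^{c_1d}/\sqrt n$ and, hence,
$|z_a-w_a|\le r/4$. By \eqref{eq:flat}, the matrix of the system in Step 3 is within $Ce^{-4c_1d}$
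of the identity, and its entries differ from $h_{z_a}(w_{a'})$ by at most $Ce^{-3c_1d}/\sqrt n$.
The second bound in \eqref{eq:two} now yields, for large $d$,
\[
\max_a|\widehat\pi_a-\pi_a\upm|\le Ce^{-c_1d}/\sqrt n\le\gamma/2 .
\]
Call a layer good if this holds after relabeling.

The binomial variable $n\pi_1\upm$ has point masses at most $C/\sqrt n$ and is independent of
$\pi^{(m')}$, $m'\ne m$. Therefore, with probability at least $1-CM^2\eta-o(1)$ over $\mathcal X$,
one has $|\pi_1\upm-\pi_a^{(m')}|>2\gamma$ for all $a$ and all $m\ne m'$. Choose $\eta$ small and
apply Lemma~\ref{lem:piv}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}\label{sec:p3}

We show that the law of a shuffled layer dominates, on most of the sample space, a small multiple
of a law $Q$ which is the same for all groups. The symbols $O_P$ and $o(1)$ are uniform in
$2\le d\le c_0\log n$.

Let $\mathbf S=(1-\varepsilon)\bI+\varepsilon K^{-1}\mathbf 1\mathbf 1^T$. Replacing $x$ by
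$\mathbf Sx$ and $\bB$ by $\mathbf S^{-1}\bB\mathbf S^{-1}$ does not change $\bP$. Taking
$\varepsilon$ small, we may assume that all coordinates of $x$ and all entries of $\bB$ lie between
positive constants, and that {\bf A1} refers to a smaller simplex.

{\it Step 1: reduction to a permanent.} Independently for each pair $i<j$, draw a list
$(a_1,a_1'),\dots,(a_s,a_s')$ of $s\ge0$ elements of $[K]^2$ with probability
\[
\big(1-\bP(i,j)\big)\prod_{t=1}^s\rho_n\,x_{i,a_t}\bB(a_t,a'_t)\,x_{j,a'_t}.
\]
Attach the marks $a_t$ to node $i$ and the marks $a_t'$ to node $j$. The list is nonempty with
probability $\bP(i,j)$. Thus, the layer is a function of the marked graph $\calA$, and we may let
the procedure observe the shuffled marked graphs. Let $N_i\in\mathbb Z_+^K$ count the marks of each
type at node $i$. With $\bar x=\int x\,dF$ and $\lambda=d\,\bB\bar x$, put
\[
p_x=\bigotimes_{a=1}^K\mathrm{Poisson}(\lambda_ax_a),\qquad \nu=\int p_x\,dF(x),\qquad
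H(x,N)=\frac{p_x(N)}{\nu(N)} .
\]
The probability of $\calA$ depends on $\bX$ only through
$\prod_{i<j}(1-\bP(i,j))\prod_{i,a}x_{i,a}^{N_{i,a}}$. Hence, for some function $w$, it equals
\[
w(\calA)\,e^{U(\bX)}\prod_iH(x_i,N_i),\qquad
U(\bX)=\sum_{i<j}\log\big(1-\bP(i,j)\big)+\sum_i\lambda^Tx_i .
\]
Since $U$ is symmetric in the rows, the law of the shuffled marked graph is
\[
P_{\bX}(\calA)=w(\calA)\,e^{U(\bX)}\,\per\big[H(x_i,N_j)\big]/n!\,.
\]
Let $Q=\EE P_{\bX}$. Generate $\calA$ from an independent copy $\bX'$ of $\bX$, so that
$\calA\sim Q$. Since $\int H(x,N)\,dF(x)=1$, the variable $Q(\calA)/(w(\calA)e^{U(\bX')})$ has
mean one.

Up to an additive constant,
\[
U(\bX)=-\rho_n\sum_{i<j}(x_i-\bar x)^T\bB(x_j-\bar x)+\rho_n\sum_i\bar x^T\bB x_i
+\sum_{i<j}\big[\log(1-\bP(i,j))+\bP(i,j)\big].
\]
The first two sums have uncorrelated terms and variances $O(d^2)$. By the Efron--Stein inequality,
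the last one has variance $O(d^4/n)$. Therefore, by Markov's and Chebyshev's inequalities,
\begin{equation}\label{eq:LR}
\log\frac{Q(\calA)}{P_{\bX}(\calA)}\le O_P(d)-\log\frac{\per[H(x_i,N_j)]}{n!}.
\end{equation}

{\it Step 2: a finite alphabet.} Let $\Lambda=n^{\varepsilon_0}$. We write $\tO(t)$ for a quantity
bounded by $\Lambda^{C'}t$, where $C'$ is an absolute constant. Fix $\varepsilon_0$ so small that
all terms $\tO(n^{-1/2})$ below tend to zero.

Merge all $N$ with $\sum_aN_a>\varepsilon_1\log n$ into one symbol. Denote the resulting alphabet
by $\mathcal Y$, and keep the notations $p_x$, $\nu$ and $H$ for it. On $\mathcal Y$, one has
$p_x/p_{x'}\le C^{1+\varepsilon_1\log n}e^{Cd}$. For the merged symbol this holds because a Poisson
variable with mean $t$ is at least $s$ with probability between $e^{-t}t^s/s!$ and $t^s/s!$.
Hence, if $\varepsilon_1$ and $c_0$ are small,
\[
\Lambda^{-1}\le H\le\Lambda,\qquad|\mathcal Y|\le\Lambda,\qquad d\le\Lambda .
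\]
The lengths of the lists are geometric, so $\EE\,t^{\sum_aN_{i,a}}\le e^{2td}$ for
$t=e^{3/\varepsilon_1}$ and large $n$. If $c_0\le1/(2t)$, then, with probability at least $1-1/n$,
no $N_i$ is merged. In that case, merging does not change the permanent in \eqref{eq:LR}.

Consider the singular value decomposition
\[
H(x,y)=1+\sum_{j\ge1}s_jf_j(x)g_j(y),\qquad s_1\ge s_2\ge\dots>0,
\]
where $f_j$ and $g_j$ are centered and orthonormal in $L^2(F)$ and $L^2(\nu)$. It has at most
$\Lambda$ terms, and $|s_jg_j|=|\int Hf_j\,dF|\le\Lambda$. Also, $s_1\le1-\Lambda^{-1}$, since the
kernel $H-\Lambda^{-1}$ is nonnegative with both marginals equal to $1-\Lambda^{-1}$. Denote
\[
\Xi=\sum_{j\ge1}\frac{s_j^2}{1-s_j^2}.
\]

\begin{lem}\label{lem:spec}
One has $\Xi\le C\calE_K(d)$ under {\bf A1}(a), and $\Xi\le e^{Cd}$ under {\bf A1}(b).
\end{lem}

Let $\mu_n$, $\mu_n'$ and $\nu_n$ be the empirical measures of the rows of $\bX$, the rows of
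$\bX'$, and the symbols $N_1,\dots,N_n$, respectively.

\begin{lem}\label{lem:fluct}
With probability $1-o(1)$, all the quantities $(\mu_n-F)(f)$, $(\mu'_n-F)(f)$ and
$\nu_n(y)-\nu(y)$ are $\tO(n^{-1/2})$. Here, $y\in\mathcal Y$, and $f$ is any product of at most
three functions of the form $H(\cdot,y)$. Moreover,
\begin{equation}\label{eq:fluct}
n\sum_{j}\frac{s_j^2}{1-s_j^2}\big[\mu_n(f_j)^2+\nu_n(g_j)^2\big]=O_P(\Xi+d).
\end{equation}
\end{lem}

{\it Step 3: a lower bound for the permanent.} Write $H_{ij}=H(x_i,N_j)$. For any positive matrix
$\Gamma$ whose rows and columns have average one,
\begin{equation}\label{eq:vdW}
-\log\frac{\per[H_{ij}]}{n!}\le\frac1n\sum_{i,j}\Gamma_{ij}\log\frac{\Gamma_{ij}}{H_{ij}} .
\end{equation}
Indeed, by Sinkhorn's theorem \cite{Sink}, $H_{ij}=t_i\Gamma^*_{ij}t_j'$, where $t_i,t'_j>0$ and
$\Gamma^*/n$ is doubly stochastic. The permanent of a doubly stochastic matrix is at least
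$n!/n^n$ \cite{Ego,Fal}. So the left side is at most $-\sum_i\log(t_it_i')$. The right side equals
this number plus $n^{-1}\sum_{i,j}\Gamma_{ij}\log(\Gamma_{ij}/\Gamma^*_{ij})\ge0$.

We obtain $\Gamma$ by correcting the marginals of $H$. Their defects are
\[
\alpha(x)=\int H(x,\cdot)\,d\nu_n-1=\sum_js_j\nu_n(g_j)f_j(x),\qquad
\beta(y)=\int H(\cdot,y)\,d\mu_n-1=\sum_js_j\mu_n(f_j)g_j(y).
\]
Define $u=\sum_ju_jf_j$ and $v=\sum_jv_jg_j$ by $u_j+s_jv_j=-s_j\nu_n(g_j)$ and
$v_j+s_ju_j=-s_j\mu_n(f_j)$. Equivalently,
\begin{equation}\label{eq:uv}
u=-\alpha-\int Hv\,d\nu,\qquad v=-\beta-\int Hu\,dF .
\end{equation}
The $j$-th two-by-two system has the smallest eigenvalue $1-s_j$, so that
\begin{equation}\label{eq:energy}
\iint H(u+v)^2dF\,d\nu=\sum_j(u_j^2+v_j^2+2s_ju_jv_j)
\le\sum_j\frac{s_j^2}{1-s_j}\big[\mu_n(f_j)^2+\nu_n(g_j)^2\big].
\end{equation}
Work on the event of Lemma~\ref{lem:fluct}. Then, $\alpha$ and $\beta$ are uniformly
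$\tO(n^{-1/2})$, and so are the $L^2$ norms of $u$ and $v$. By \eqref{eq:uv}, $v$ is uniformly
$\tO(n^{-1/2})$, and $u$ is a linear combination of the functions $H(\cdot,y)$ with coefficients
$\tO(n^{-1/2})$. Using \eqref{eq:uv} again, find that the remaining defects are
\begin{align*}
\alpha_1(x)&=\int H(1+u+v)\,d\nu_n-1=u\alpha+\int Hv\,d(\nu_n-\nu)=\tO(n^{-1}),\\
\beta_1(y)&=\int H(1+u+v)\,d\mu_n-1=v\beta+\int Hu\,d(\mu_n-F)=\tO(n^{-1}).
\end{align*}
Since $\mu_n(\alpha_1)=\nu_n(\beta_1)$, the kernel
\[
\Gamma(x,y)=H(x,y)\big(1+u(x)+v(y)\big)-\alpha_1(x)-\beta_1(y)+\mu_n(\alpha_1)
\]
integrates to one with respect to each of $\mu_n$ and $\nu_n$. It has the form $H(1+h)$ with
$h=u+v+\tO(n^{-1})$, so it is positive. As $(1+h)\log(1+h)\le h+h^2$, inequality \eqref{eq:vdW} gives
\[
-\log\frac{\per[H_{ij}]}{n!}\le n\iint Hh\,d\mu_nd\nu_n+n\iint Hh^2\,d\mu_nd\nu_n .
\]
The first term equals $-n\sum_js_j\mu_n(f_j)\nu_n(g_j)$. Given $\calA$, this sum is centered with
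variance $n\sum_js_j^2\nu_n(g_j)^2$, so it is $O_P(\sqrt{\Xi+d})$. By Lemma~\ref{lem:fluct} and the
form of $u$, the second term equals $n\iint H(u+v)^2dF\,d\nu+\tO(n^{-1/2})$. Combining this with
\eqref{eq:LR}, \eqref{eq:fluct} and \eqref{eq:energy}, obtain, for large $C$ and $n$,
\[
\PP\big\{P_{\bX}(\calA)<e^{-C(\Xi+d)}Q(\calA)\big\}\le\delta/8 .
\]

{\it Step 4: clustering.} Recall that $\calA\sim Q$ is independent of $\bX$. By Markov's
inequality, with probability at least $1-\delta$, each of $P_{\bX^{(1)}}$ and $P_{\bX^{(2)}}$
dominates $e^{-C(\Xi+d)}Q$ on a set of $Q$-measure at least $3/4$. Then, their minimum has mass at
least $e^{-C(\Xi+d)}/2$. By Lemma~\ref{lem:spec}, both laws dominate $qP_0$ for some probability
measure $P_0$, with $q$ as in the theorem.

Call a layer ambiguous if it belongs to group 1 or 2 and is drawn from the component $P_0$.
Layers are ambiguous independently, with probability $2q/M$. Given the data, the set of ambiguous
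layers and the labels of the other layers, the labels of the ambiguous layers are i.i.d.\ uniform
on $\{1,2\}$. At most two of their values produce any given partition. Hence,
$\PP(R_{BL}=0\mid\mathcal X)\le2(1-q/M)^L$.

Next, let $l\ne l'$. With probability $2q/M^2$, layer $l$ is ambiguous and $m_{l'}=1$. In this
case, any decision on whether $m_l=m_{l'}$ is wrong with probability $1/2$. The fraction of wrongly
decided pairs is at most $2R_{BL}$, which proves \eqref{eq:lower}. \qed

\subsection{Proofs of Corollary~\ref{cor:thr} and Proposition~\ref{prop:match}}

If $d\ge Cd_*$ with large $C$, and $\tau>\tau_0$, then $Lq\to0$ in Theorems~\ref{th:gdpg} and
\ref{th:sbm}. If $d=c\,d_*$ with small $c$, then $2\le d\le c_0\log n$ for large $L$, and
$Lq\to\infty$ in Theorem~\ref{th:lower}. A sparser network can be simulated from this one by
thinning, so it is no easier to cluster. This proves the corollary.

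For the proposition, condition on everything except $\boldsymbol\Pi_l$ and layer $l$. For each
value of $\boldsymbol\Pi_l$, the Kullback--Leibler divergence of the layer from the
Erd\H{o}s--R\'enyi graph with parameter $\rho_n$ is at most $2\rho_n\binom n2\le nd$. Thus, the
mutual information between $\boldsymbol\Pi_l$ and the layer is at most $nd$. Let $Y$ be the number
of correctly placed nodes. If the estimator were independent of $\boldsymbol\Pi_l$, one would have
$\EE\,n^Y=\sum_{j\le n}(n-1)^j/j!\le e^n$. The Donsker--Varadhan inequality gives
$\EE Y\,\log n\le nd+n$. \qed

\subsection{Proofs of supplementary lemmas}\label{sec:lem}

{\bf Proof of Lemma~\ref{lem:T}.}
We use Theorem 1.1 of \cite{LLV}. Consider a graph with independent edges of probabilities
$p_{ij}$, and let $d_0=n\max p_{ij}$ and $\tau\ge1$. The theorem states that, with probability at
least $1-n^{-\tau}$, after the edges at any set of at most $10n/d_0$ nodes are deleted, the
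adjacency matrix is within $C\tau^{3/2}(\sqrt{d_0}+\sqrt{d'})$ of the original mean in the
operator norm. Here, $d'$ is the largest remaining degree.

If $s=\lceil n/d\rceil$ given nodes all have degrees above $8d$ in $\bA'$, then they meet at least
$4sd$ edges, while the expected number is at most $sd/3$. By Chernoff's bound, this has probability
at most $e^{-4n}$, and there are at most $2^n$ sets of nodes. Hence, with probability at least
$1-n^{-\tau}$, at most $n/d$ nodes are trimmed and $\|\bA''-\bP/3\|\le C\sqrt d$.

The matrix $\bJ\bP$ has rank $k$, and
$\sigma_k(\bJ\bP)\ge\rho_n\sigma_k(\bJ\bX)\sigma_K(\bB)\sigma_K(\bX)\ge cd$ on $\Omega_0$.
By Wedin's theorem, its row space has an orthonormal basis $\bU$ such that
$\|\widehat\bU-\bU\|_F\le C/\sqrt d$. The columns of $\bU$ lie in the span of $\bX$, so the vectors
$v_j^\circ=\sqrt n\,\bU(j,:)$ have norms at most $c_F^{-1/2}\le C_0$. Projection onto a ball is a
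contraction, so $n^{-1}\sum_j|v_j-v_j^\circ|\le C/\sqrt d$.

Let $T^\circ$ be the map \eqref{eq:T} built from $v_j^\circ$. The sample covariance matrix of
$T^\circ\theta_i$ is $d^{-2}\bU^T\bP\bJ\bP\bU\succeq c\,\bI$, and that of $\theta_i$ is at most
$\bI$. Hence, the linear part of $T^\circ$ has singular values at least $\sqrt c$. On the simplex,
$|T\theta|\le C_0$ and $|T\theta-T^\circ\theta|\le C/\sqrt d$. For large $d$, the claim follows. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:psi}.}
For a pair $\{i,j\}$, the indicators of the three outcomes in Step 1 of Algorithm~\ref{alg:sig} are
within $C\rho_n^2$, in total variation, of three independent Bernoulli variables with mean
$\bP(i,j)/3$. Couple the two triples maximally, keeping the indicator of $\bA'$ the same, and add
independent loops. This gives independent Bernoulli variables $I_{ij}$, $i,j\in[n]$, with means
$\bP(i,j)/3$, which are independent of $\bA'$. Set
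\[
\psi_i(\om)=\prod_j\big(1+3\ii\,I_{ij}\,\om^Tv_j/d\big).
\]
The $p$-th power of the modulus of each factor is at most $1+C_pI_{ij}\bar R^2/d^2$. This yields
the last bound in \eqref{eq:mom}, and the same bound for the products in $\hph$. By Markov's
inequality, all these products are at most $n^{1/10}$ with probability $1-o(n^{-\tau})$.
The number of loops and failed couplings is a sum of independent indicators with mean $O(d^2)$, so
it is also at most $n^{1/10}$ with such probability. Each of them affects at most two products,
which proves the first claim.

The expectations $\EE\psi_i(\om)$ and $\EE\psi_i(\om)\overline{\psi_i(\om')}$ are products of $n$
factors $1+t_j$ with $|t_j|\le C\rho_n$. Such a product equals $\exp(\sum_jt_j+O(d^2/n))$.
This gives the first bound in \eqref{eq:mom} and, since $e^{C\bar R^2/d}=n^{o(1)}$,
\[
\Cov\big(\psi_i(\om),\psi_i(\om')\big)=
e^{\ii(\om-\om')^Ty_i}\big(e^{\om^T\boldsymbol\Sigma_i\om'}-1\big)+O(n^{-1+o(1)}),\qquad
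\boldsymbol\Sigma_i=\frac{3}{d^2}\sum_j\bP(i,j)\,v_jv_j^T .
\]
As $0\preceq\boldsymbol\Sigma_i\preceq\sigma^2\bI$, the second bound in \eqref{eq:mom} follows.
The kernel $e^{\sigma^2\om^T\om'}-e^{\om^T\boldsymbol\Sigma_i\om'}$ is the product of the positive
semidefinite kernels $e^{\om^T\boldsymbol\Sigma_i\om'}$ and
$e^{\om^T(\sigma^2\bI-\boldsymbol\Sigma_i)\om'}-1$. Thus, replacing $\boldsymbol\Sigma_i$ by
$\sigma^2\bI$ can only increase the quadratic form. Expanding $e^{\sigma^2\om^T\om'}$ into a power
series, obtain \eqref{eq:var}. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:sep}.}
Let $\mathcal G$ be the group of affine maps that preserve $F$. They permute the vertices of the
simplex, so $\mathcal G$ is finite. Since $\ph$ is entire, $T\ph=\ph$ on the unit ball only if
$T\in\mathcal G$. For an affine vector field $\xi$, the derivative of $(\mathrm{id}+t\xi)\ph$ at
$t=0$ is
\[
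\ph_\xi(\om)=\int\ii\,\om^T\xi(\theta)\,e^{\ii\om^T\theta}dF .
\]
If $\ph_\xi=0$ near the origin, then its Taylor coefficients give $\int\xi^T\nabla f\,dF=0$ for all
polynomials $f$. The flow of $\xi$ consists of affine maps, so it then preserves all moments of $F$
and lies in $\mathcal G$. This forces $\xi=0$. By compactness,
\begin{equation}\label{eq:loc}
\operatorname{dist}(T,\mathcal G)\le C\,\|\ph-T\ph\|_{L^2(|\om|\le1)},\qquad T\in\calT(b).
\end{equation}

Let the weight $w(\om)$ be either $(1+|\om|^2)^{-1}$ or $1$. For $1\le R\le\log n$, work in the real
Hilbert space with the norm $\|u\|^2=\int_{|\om|\le R}|u|^2w$, and put $S=\int_{|\om|\le R}w$.
Suppose that $\Omega_0$ holds and that $n\|\ph_1-T\ph_2\|^2\le S/2$ for some $T\in\calT(b)$.
By \eqref{eq:Om0} and \eqref{eq:loc}, $T=(\mathrm{id}+\xi)T_0$, where $T_0\in\mathcal G$ and the
coefficients of $\xi$ are $O(n^{-2/5})$. Taylor's formula and \eqref{eq:Om0} give
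$T\ph_2=\ph+\ph_\xi+T_0\epsilon_2+O(R^2n^{-4/5})$, uniformly in $|\om|\le R$. Therefore, for large $n$,
\begin{equation}\label{eq:near}
\operatorname{dist}^2(Z,\mathcal W)\le S,\qquad Z=\sqrt n\,(\epsilon_1-T_0\epsilon_2),
\end{equation}
where $\mathcal W=\{\ph_\xi\}$ is a nonrandom subspace of dimension $k(k+1)$.

For a fixed $T_0$, the function $Z$ is a normalized sum of $n$ i.i.d.\ centered terms
$\exp(\ii\om^T\theta_i^{(1)})-\exp(\ii\om^TT_0\theta_i^{(2)})$ with squared norms at most $4S$.
Since the density is bounded and $w\le1$, Plancherel's identity shows that their covariance
operator $\mathcal C$ has norm at most $C$, and that its trace $2\int(1-|\ph|^2)w$ lies in
$[2S-C,2S]$. Hence, $\EE\|Z\|^2\ge2S-C$ and
\[
\Var\|Z\|^2\le2\operatorname{Tr}(\mathcal C^2)+16S^2/n\le CS .
\]
The projection of $Z$ onto $\mathcal W$ has the expected squared norm at most $C$. By Chebyshev's
and Markov's inequalities, \eqref{eq:near} has probability at most $C/S$. Summing over
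$\mathcal G$, obtain $\inf_Tn\|\ph_1-T\ph_2\|^2\ge S/2$ with probability at least $1-C/S-o(1)$.

If $k\ge2$, use the first weight, for which $S=S(R)\ge S(R_0)$ is large when $R_0$ is large.
If $k=1$, use the second weight with a large fixed radius $R_0$. Then, for all $R\ge R_0$, one has
$n\|\ph_1-T\ph_2\|_R^2\ge R_0/(1+R_0^2)\ge c\,S(R)$, because $S(R)\le\pi$. \qed

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:piv}.}
Let there be $b\ge1$ bad layers, and $n_m$ good layers in group $m$. With probability
$n_m/(n_m+b)$, a good layer of group $m$ precedes all bad layers in the scan. The first such layer
is then unassigned. Its cluster contains all good layers of group $m$ and no other good layers.
Remove the bad layers and the groups for which this event fails. The two partitions agree on the
rest, and the expected number of removed layers is at most $b+\sum_mn_mb/(n_m+b)\le(M+1)b$.
If $b=0$, then $R_{BL}=0$. It remains to note that $\EE b\le Lq$. \qed

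\medskip\noindent
{\bf Proof of Lemma~\ref{lem:spec}.}
Merging symbols composes the operator with a projection, which cannot increase its singular values.
So we may use the original alphabet. The numbers $s_0^2=1,s_1^2,\dots$ are the eigenvalues in
$L^2(F)$ of the Markov kernel $W(x,x')=\sum_Np_x(N)p_{x'}(N)/\nu(N)$. Its Dirichlet form is
\[
\mathcal D(f)=\langle f,f-Wf\rangle=\tfrac12\iint\big(f(x)-f(x')\big)^2\,W(x,x')\,dF(x)\,dF(x').
\]
Under {\bf A1}(b), there are at most $k$ nontrivial eigenvalues, and
$W\ge p_x(0)p_{x'}(0)\ge e^{-Cd}$. Thus, $1-s_1^2\ge e^{-Cd}$, and the claim follows.

Let {\bf A1}(a) hold. For each integer $J\ge1$, the simplex splits into $J^k$ simplices (cells) of
equal volume and of diameter at most $C/J$ \cite{EG}. A direct calculation gives
\begin{equation}\label{eq:chi}
\KL(p_x\|p_{x'})\le\log\sum_N\frac{p_x(N)^2}{p_{x'}(N)}
=\sum_a\frac{\lambda_a(x_a-x'_a)^2}{x'_a}\le Cd\,|x-x'|^2 .
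\end{equation}
Take $J=\lceil\sqrt d\rceil$. If $x$ lies in a cell $E$, then $\nu\ge\int_Ep_{x'}dF(x')$, Jensen's
inequality and \eqref{eq:chi} give $W(x,x)\le C/F(E)$. Therefore,
\begin{equation}\label{eq:trace}
\sum_{j\ge0}s_j^2=\int W(x,x)\,dF\le Cd^{k/2}.
\end{equation}

Next, we bound $W$ from below. Let $\widehat x_a=N_a/\lambda_a$. The Poisson moment generating
function gives $\EE_{p_x}\exp(\sqrt d\,|\widehat x-x|)\le C$ for all $x$. Hence,
\[
\EE_\nu\exp(-\sqrt d\,|\widehat x-x|)\le C\int\exp(-\sqrt d\,|x'-x|)\,dF(x')\le Cd^{-k/2}.
\]
By the Donsker--Varadhan inequality, $\KL(p_x\|\nu)\ge\frac k2\log d-C$. By Jensen's inequality
and \eqref{eq:chi},
\begin{equation}\label{eq:Wlow}
W(x,x')\ge\exp\{\KL(p_x\|\nu)-\KL(p_x\|p_{x'})\}\ge c\,d^{k/2}\qquad\text{if }|x-x'|\le d^{-1/2}.
\end{equation}

Now, let $J\le\sqrt d$. Cut the segment between two points of a cell $E$ into
$t=\lceil C\sqrt d/J\rceil$ equal pieces, of length at most $d^{-1/2}$. The map from the endpoints
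of the segment to the endpoints of a given piece has the Jacobian $t^{-k}$. Let $f_E$ be the
Lebesgue average of $f$ on $E$. By the Cauchy--Schwarz inequality,
\[
2\,\mathrm{vol}(E)\int_E(f-f_E)^2=\iint_{E^2}\big(f(x)-f(x')\big)^2
\le t^{k+2}\iint_{E^2,\ |x-x'|\le d^{-1/2}}\big(f(x)-f(x')\big)^2 .
\]
Sum over the cells, and use \eqref{eq:Wlow} and the bounds on the density. If $f$ is orthogonal in
$L^2(F)$ to the $J^k$ indicators of the cells, obtain
\[
\int f^2dF\le\sum_E\int_E(f-f_E)^2dF\le Cd\,J^{-2}\,\mathcal D(f).
\]
By the min-max principle, $1-s_j^2\ge cJ^2/d$ for $j\ge J^k$. Thus,
$1-s_j^2\ge c\min(j^{2/k}/d,1)$ for all $j\ge1$. Together with \eqref{eq:trace}, this yields
\[
\Xi\le Cd\sum_{1\le j\le d^{k/2}}j^{-2/k}+Cd^{k/2}\le C\calE_K(d). \tag*{\qed}
\]

\medskip\noindent
{\bf Proof of Lemma~\ref{lem:fluct}.}
The claims about $\mu_n$ and $\mu_n'$ follow from Chebyshev's inequality, the union bound, and
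$n\,\EE\mu_n(f_j)^2=1$.

Define $p'_x$ in the same way as $p_x$, with $\lambda$ replaced by
$\lambda'=d\,\bB\int x\,d\mu_n'$. Since $\EE|\lambda'-\lambda|^2\le Cd^2/n$, the calculation in
\eqref{eq:chi} gives $\chi:=\sup_x\chi^2(p'_x\|p_x)=O_P(d/n)$. Given $\bX'$, the contribution of
the pair $\{i,j\}$ to $N_i$ is within $C\rho_n^2$, in total variation, of
$\bigotimes_a\mathrm{Poisson}(\rho_nx'_{i,a}(\bB x'_j)_a)$. The missing term $j=i$ costs at most
$\rho_n$. Hence, the conditional law of $N_i$ is within $Cd^2/n$ of $p'_{x'_i}$, and its
unconditional law is within $\tO(n^{-1/2})$ of $\nu$. Write
$\nu_n-\nu=\Delta_1+\Delta_2+\Delta_3+\Delta_4$, where
\begin{align*}
\Delta_1&=\nu_n-\EE(\nu_n\mid\bX'),& \Delta_2&=\EE(\nu_n\mid\bX')-\int p'_x\,d\mu_n',\\
\Delta_3&=\int(p'_x-p_x)\,d\mu_n',& \Delta_4&=\int p_x\,d(\mu_n'-F).
\end{align*}
Given $\bX'$, the lists are independent, and $g(N_i)$ depends only on the pairs that contain $i$.
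So, in the Hoeffding decomposition of $\sum_ig(N_i)$, each nonconstant component receives
contributions from at most two values of $i$. Therefore,
\begin{equation}\label{eq:read2}
n\,\EE\Delta_1(g)^2\le2\,\EE g(N_1)^2 .
\end{equation}
Let $g$ be the indicator of a symbol. Then, \eqref{eq:read2}, $|\Delta_2(g)|\le Cd^2/n$,
$|\Delta_3(g)|\le\sqrt\chi$ and the claim about $\mu_n'$ prove that
$\nu_n(y)-\nu(y)=\tO(n^{-1/2})$ for all $y$, with probability $1-o(1)$.

In order to prove \eqref{eq:fluct}, we bound each $\Delta_i$ in the seminorm
$|\Delta|_*^2=\sum_js_j^2(1-s_j^2)^{-1}\Delta(g_j)^2$. Recall that $|s_jg_j|\le\Lambda$.
Then, \eqref{eq:read2} gives $n\,\EE|\Delta_1|_*^2\le2\Xi+o(1)$. Also, $|\Delta_2|_*=\tO(n^{-1})$.
Since $\Delta_4(g_j)=s_j\mu_n'(f_j)$, one has $n\,\EE|\Delta_4|_*^2\le\Xi$.

Finally, let $t=|\Delta_3|_*^2$ and $g=\sum_jc_jg_j$ with $c_j=s_j^2(1-s_j^2)^{-1}\Delta_3(g_j)$. Then,
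\[
\Delta_3(g)=t,\qquad \max_y|g(y)|=\tO(\sqrt t),\qquad
\int\Var_{p_x}(g)\,dF=\sum_jc_j^2(1-s_j^2)\le t .
\]
The function $x\mapsto\Var_{p_x}(g)$ is a linear combination, with coefficients $\tO(t)$, of
products of at most two functions $H(\cdot,y)$. Thus, $\int\Var_{p_x}(g)\,d\mu_n'\le2t$ with
probability $1-o(1)$. By the Cauchy--Schwarz inequality,
\[
t^2=\Delta_3(g)^2\le\chi\int\Var_{p_x}(g)\,d\mu_n'\le2\chi t .
\]
Hence, $n|\Delta_3|_*^2\le2n\chi=O_P(d)$, which completes the proof. \qed

\end{document}
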